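# Rigidity of Exact Recurrent Filters in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent model stores the past in a vector of fixed length. For linear Gaussian state-space models the Kalman filter shows that nothing need be lost. Nonlinear models with additive Gaussian noise are widely believed to have no such filter. We prove this in every dimension, and for every prior, when the transition and emission maps are injective and measurable. Either both maps are affine and $2n$ coordinates suffice forever, or every continuous summary that determines the posterior after $k$ observations has at least $k$ coordinates.

The dichotomy extends to a class of smooth non-invertible transitions. The conclusion that the emission must be affine needs no injectivity of the emission, and is the discrete-time counterpart of Mitter's conjecture. Without any assumption on either map, we show that every exponential-family filter is a linear recursion. A new four-dimensional filter shows that the full dichotomy can fail under partial observation.

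**Keywords.** Bayesian Filtering, State-Space Models, Recurrent Networks, Exponential Families, Sufficient Statistics

## 1. Introduction

A sequence model reads observations one at a time and keeps a summary of what it has read. A recurrent network keeps a vector of fixed length, while an attention layer keeps a cache that grows. When the data come from a state-space model, the ideal summary is the posterior law of the hidden state. The standard nonlinear model [SS23] is

$$X_k=F(X_{k-1})+\xi_k\in\mathbb R^n,\qquad Y_k=H(X_k)+\varepsilon_k\in\mathbb R^p,\tag{1}$$

with independent Gaussian noises. Its posterior evolves along the chain

$$\{\text{predictive law}\}\xrightarrow{\ \text{update by }H\ }\{\text{posterior law}\}\xrightarrow{\ \text{prediction by }F\ }\{\text{next predictive law}\}.$$

If $F$ and $H$ are affine, the chain closes on finitely many numbers. Otherwise one turns to particle filters or learned approximations, on the understanding that no exact finite recursion exists. The failure of the Gaussian family to close does not prove this, since some other family might close. This leaves the following question.

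*For which $F$ and $H$ can the posterior be stored in a fixed number of real coordinates?*

For injective $F$ and $H$ we give a complete answer: exactly when both are affine. In every other case the required dimension is at least the number of observations. With scalar observations, not even one coordinate can be saved.

The proof follows the rank of the map from observations to posteriors. If the rank fails to grow at some step, then a change in the newest observation can be imitated by changes in the older ones. This produces a curve of predictive densities inside an exponential family. We show that every such curve consists of linear tilts. One application makes $H$ affine, and a second starts the argument that makes $F$ affine.

### 1.1 Related Work

The problem of finding all finite-dimensional filters in discrete time goes back to Bather [Bat65] and Sawitzki [Saw81]. Under regularity hypotheses on the filter, [Saw81, FR90] tie finite dimension to exponential families. The closest earlier study that we know is [FG95], which concerns a nonlinear system with generalized Gaussian noise. Further constructions appear in [LP86, RS01, CG06]. To the best of our knowledge, these works do not decide the question for (1) in general. We assume only that the summary is continuous. Section 6.2 shows that such a filter need not be an exponential family.

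In continuous time, the cubic sensor has no finite-dimensional filter [HMS83], whereas some nonlinear drifts do have one [Ben81]. Ocone [Oco81] showed that a finite-dimensional estimation algebra forces the emission to have degree at most two, and Mitter conjectured that it must be affine. Published cases include maximal rank [YH05] and state dimension four with rank three [JY25]. Those arguments use the generator of the diffusion, which has no counterpart in (1).

In machine learning, Bishop and Bonilla [BB23] prove that recurrent networks can approximate Bayesian filters. Our results show that, for uniform approximation, the state dimension must grow as the error vanishes, however large the update network is. Memory lower bounds for state-space architectures, such as [JBKM24], count bits. Ours hold with exact real arithmetic.

We borrow four classical tools:

- the rank criterion for sufficient statistics [BK59];
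- the Borsuk–Ulam argument for continuous encoders [DHM89];
- Cramér's use of Hadamard factorization [Cra36];
- a bound on the score of a Gaussian mixture [JZ09].

### 1.2 Contributions

- In Section 2, we bound memory below by a rank, and give a condition under which prediction preserves that rank.
- In Section 3, we prove the rigidity lemma for tilts and determine the form of all exponential-family filters for (1).
- In Section 4, we show that each independent nonlinear component of $H$ costs one coordinate per step.
- In Section 5, we treat the transition and obtain the main dichotomy, Theorem 5.4.
- In Section 6, we compute the memory of several standard models and show that neither hypothesis of the dichotomy can simply be dropped.

Throughout, $\gamma$ is the standard Gaussian density in the appropriate dimension. A Borel map is called affine or polynomial if it agrees with such a map almost everywhere.

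## 2. Setting: filters and their memory

This section attaches a dimension to each node of the chain.

Let $F$ and $H$ be Borel maps and let $X_0$ have any law. The noises are standard Gaussian and independent of each other and of $X_0$. Arbitrary nondegenerate noise covariances reduce to this case by linear changes of coordinates.

For $k\ge0$ and $y=(y_1,\dots,y_k)$, the joint density of $(X_{k+1},Y_{1:k})$ is

$$Z_k(x;y)=\mathbb E\Big[\gamma\big(x-F(X_k)\big)\prod_{j=1}^k\gamma\big(y_j-H(X_j)\big)\Big].\tag{2}$$

Write $W_k$ for the joint density of $(X_k,Y_{1:k})$, and $F_*$ for pushforward by $F$. The two arrows of the chain are

$$W_{k+1}(x;y,\eta)=\gamma\big(\eta-H(x)\big)Z_k(x;y),\qquad Z_k(\cdot\,;y)=\gamma*F_*\big(W_k(u;y)\,du\big),\tag{3}$$

the second for $k\ge1$. Normalizing $W_k(\cdot\,;y)$ gives the posterior $\pi_k(\cdot\mid y)$. Normalizing $Z_k(\cdot\,;y)$ gives the predictive density. Derivatives of $\gamma$ are bounded, so $W_k$ and $Z_k$ are smooth functions of $y$ with values in $L^1(\mathbb R^n)$.

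**Definition 2.1 (Memory).** The **memory** $m_k$ is the least $m$ for which some continuous $S:\mathbb R^{pk}\to\mathbb R^m$ satisfies
$$S(y)=S(y')\implies\pi_k(\cdot\mid y)=\pi_k(\cdot\mid y').$$

An exact recurrent filter with continuous updates, possibly depending on time and on the prior, has state dimension at least $m_k$ at time $k$. Its readout may be arbitrary. Trivially $m_k\le pk$.

**Definition 2.2 (Rank).** Let $\mathcal W_k(y)$ be the span of $W_k(\cdot\,;y)$ and its first $y$-derivatives. Define $\mathcal Z_k(y)$ in the same way from $Z_k$. Set
$$d_k=\max_y\dim\mathcal W_k(y)-1,\qquad \bar d_k=\max_y\dim\mathcal Z_k(y)-1,\qquad d_0=\bar d_0=0.$$

Differentiating (3) gives

$$\mathcal W_{k+1}(y,\eta)=\gamma(\eta-H)\,\mathcal T_k(y),\qquad \mathcal T_k(y):=\mathcal Z_k(y)+\operatorname{span}\{H_iZ_k(\cdot\,;y)\}_{i\le p}.\tag{4}$$

In particular $d_{k+1}\ge\bar d_k$.

We will use the following consequence of Cramer's rule. Suppose finitely many smooth Banach-valued functions of $y$ have maximal rank at $y^0$, and choose a subfamily that is a basis of their span there. Near $y^0$, the other functions are combinations of this subfamily with smooth coefficients. For the functions spanning $\mathcal T_k(y)$, the Banach space is $L^1(\gamma(H(x))\,dx)$.

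**Lemma 2.3 (Rank bounds memory).** *We have $m_k\ge d_k$. Moreover, if $m<d_k$, there are a compact set $K\subset\mathbb R^{pk}$ and $\delta>0$ such that*
$$\sup_{y\in K}\big\|R(S(y))-\pi_k(\cdot\mid y)\big\|_{\rm TV}\ge\delta$$
*for every continuous $S:K\to\mathbb R^m$ and every readout $R$.*

*Proof.* The derivative of $y\mapsto\pi_k(\cdot\mid y)$ has as its image the elements of $\mathcal W_k(y)$ with integral zero. It therefore has rank $d_k$ somewhere. Compose with $d_k$ suitable bounded functionals and apply the inverse function theorem. This shows that the posterior map is injective on a small $d_k$-dimensional ball.

Let $K$ be an $m$-sphere in this ball. The posteriors at antipodal points of $K$ are at distance at least some $2\delta>0$, by compactness. By the Borsuk–Ulam theorem, $S$ identifies an antipodal pair. The readout errs by at least $\delta$ at one of these two points. ∎

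**Definition 2.4 (Non-resonance).** The pair $(F,H)$ is **non-resonant** if there is a Borel set $G\subset\mathbb R^n$ of full Lebesgue measure on which $F$ is countable-to-one, and for every $\delta\in\mathbb R^p$ the set
$$N_\delta=\{x\in G:\ \exists x'\in G\setminus\{x\},\ F(x')=F(x),\ H(x')-H(x)=\delta\}$$
is null.

An injective $F$ is non-resonant with every $H$.

**Lemma 2.5 (Prediction preserves rank).** *If $(F,H)$ is non-resonant, then $\bar d_k=d_k$ for all $k$.*

*Proof.* By (3), $\mathcal Z_k(y)$ is the image of $\mathcal W_k(y)$ under $\varphi\mapsto\gamma*F_*(\varphi\,du)$. Convolution with $\gamma$ is injective on finite signed measures. If $F$ is injective, it maps Borel sets to Borel sets [Kec95, Theorem 15.1]. Then $F_*$ is injective too, and we are done.

In general, choose $y'$ with $\dim\mathcal T_{k-1}(y')=d_k+1$. By (4),
$$\mathcal W_k(y',\eta)=e^{\eta\cdot H}\gamma(H)\,\mathcal T_{k-1}(y').$$
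Lemma A.1 gives an $\eta$ for which $F_*$ is injective on this space. ∎

## 3. Exponential families as linear tilts

This section concerns the predictive node of the chain. It makes no assumption on $F$ or $H$ beyond measurability.

Let $\mathcal O$ be the class of functions on $\mathbb R^N$ that extend to entire functions bounded by $Ce^{C|z|^2}$ for some $C$. Call a real function a **quotient** if it equals $a/b$, where $a,b$ are entire and $b$ has no zero on $\mathbb R^N$. Quotients form a vector space.

**Lemma 3.1.** *As a function of $\zeta=(x,y)$, the density $Z_k$ is positive and belongs to $\mathcal O$. For real $\zeta$,*
$$|\nabla\log Z_k(\zeta)|\le C(1+|\zeta|).\tag{5}$$

*Proof.* By (2), $Z_k(\zeta)=\mathbb E\gamma(\zeta-V)$ for a random vector $V$. This is entire and bounded by $e^{|\operatorname{Im}\zeta|^2/2}$.

Let $\mathbb E_\zeta$ denote expectation with weight $\gamma(\zeta-V)/Z_k(\zeta)$. Then $\nabla\log Z_k=\mathbb E_\zeta[V-\zeta]$, and Jensen's inequality gives
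$$e^{|\nabla\log Z_k(\zeta)|^2/2}\le\mathbb E_\zeta\, e^{|V-\zeta|^2/2}=\gamma(0)/Z_k(\zeta).$$
Choose $r$ with $\mathbb P(|V|\le r)\ge\frac12$. Then $Z_k(\zeta)\ge\frac12\gamma(0)e^{-(|\zeta|+r)^2/2}$, and (5) follows. ∎

**Lemma 3.2.** *Let $q$ be a quotient with $e^q=A/B$, where $A,B\in\mathcal O$ are positive on $\mathbb R^N$. Then $q$ is a polynomial of degree at most two.*

*Proof.* Restrict all three functions to a line $z\mapsto zu$ with $u$ real. The identity $q'=A'/A-B'/B$ holds on the real axis, and hence between meromorphic functions on $\mathbb C$. A derivative has no residues. Therefore $A$ and $B$ have the same zeros with the same multiplicities.

Both have order at most two, so Hadamard's factorization theorem gives $A/B=e^P$ with $\deg P\le2$. Thus $q$ has degree at most two on every real line through the origin. It is real analytic, so it equals its second-order Taylor polynomial. ∎

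**Lemma 3.3 (Rigidity of tilts).** *Let $y(t)$ be a $C^1$ curve, defined on an interval containing $0$, and put*
$$L_t(x)=\log Z_k(x;y(t))-\log Z_k(x;y(0)).$$
*Suppose that the functions $L_t$, or the functions $\partial_tL_t$, span a finite-dimensional space. Then every $L_t$ and every $\partial_tL_t$ is affine in $x$.*

*Proof.* A finite-dimensional space of functions is closed under pointwise limits. Difference quotients and Riemann sums therefore show that the two spans coincide.

Each $\partial_tL_t=\dot y\cdot\nabla_yZ_k/Z_k$ is a quotient, so each $L_t$ is a quotient. By Lemmas 3.1 and 3.2, $L_t$ has degree at most two. Integrating (5) along the curve gives $|L_t(x)|\le C_t(1+|x|)$. Hence the quadratic part vanishes. ∎

**Theorem 3.4 (Exponential-family normal form).** *Suppose that the predictive densities after $k$ observations all lie in one finite-dimensional exponential family. Then there are a matrix $B_k$ and a function $b_k$ with*
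$$Z_k(x;y)=Z_k(x;0)\exp\big(x\cdot B_ky+b_k(y)\big).$$
*If this hypothesis holds for every $k$, with families that may depend on $k$, then $\theta_k=B_ky_{1:k}\in\mathbb R^n$ obeys a linear recursion*
$$\theta_{k+1}=A_k\theta_k+K_ky_{k+1}.$$

*Proof.* Logarithms of density ratios in an exponential family span a finite-dimensional space. Lemma 3.3, applied to segments from $0$, gives
$$\log Z_k(x;y)-\log Z_k(x;0)=x\cdot\theta(y)+b_k(y),\qquad\theta(0)=0.$$

The function $\theta_i(y)=\partial_{x_i}\log Z_k(0;y)-\partial_{x_i}\log Z_k(0;0)$ is a quotient in $y$. It has at most linear growth by (5). Its exponential is a constant multiple of $Z_k(\mathbf e_i;y)/Z_k(0;y)$, where $\mathbf e_i$ is the $i$-th unit vector. Lemma 3.2 now shows that $\theta$ is linear.

The vector $\theta_k$ determines the predictive density and is determined by it. So $(\theta_k,y_{k+1})$ determines $\theta_{k+1}$. Hence $B_{k+1}$ vanishes on $\ker B_k\times\{0\}$ and factors as claimed. ∎

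By (3), the same conclusion holds if the exponential family is assumed to contain the posteriors $\pi_{k+1}$ instead.

## 4. Rank preserving emissions

We turn to the update arrow. Let $\rho(H)$ be the dimension of $\operatorname{span}\{H_1,\dots,H_p\}$ modulo affine functions. Thus $\rho(H)=0$ exactly when $H$ is affine.

**Theorem 4.1.** *If $(F,H)$ is non-resonant, then for every prior and every $k$,*
$$m_k\ge d_k\ge\rho(H)\,k.$$
*In particular, a finite-dimensional filter can exist only if $H$ is affine. If $\rho(H)=p$, then $m_k=pk$.*

*Proof.* Write $\rho=\rho(H)$ and $Z=Z_k$. By Lemmas 2.3 and 2.5 it suffices to prove $d_{k+1}\ge\bar d_k+\rho$. Suppose that this fails.

Choose components $h=(h_1,\dots,h_\rho)$ of $H$ that are independent modulo affine functions. On some open set of $y$, the function $Z$ and $\bar d_k$ fixed partial derivatives of $Z$ are independent. Adjoin $h_1Z,\dots,h_\rho Z$. By (4), the enlarged family is dependent at every point of this set.

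Take a point of the set where its rank is maximal, and extend the original $\bar d_k+1$ functions to a basis. Some $h_aZ$ is left out. Near this point we obtain smooth $c,c_0,\alpha$, with $\alpha\ne0$, such that
$$c(y)\cdot\nabla_y\log Z(x;y)=\alpha(y)\cdot h(x)-c_0(y)\quad\text{for almost every }x.$$

Let $y(t)$ be an integral curve of $c$. Along it, the continuous functions $\partial_tL_t$ agree almost everywhere with elements of $\operatorname{span}\{1,h_1,\dots,h_\rho\}$. They therefore span a finite-dimensional space, and Lemma 3.3 makes them affine. Hence $\alpha(y(0))\cdot h$ is affine, contrary to the choice of $h$. ∎

The Gaussian form of the observation noise enters this argument only through smoothness in $y$ and the bound (5). Without it we obtain the following.

**Proposition 4.2 (Other observation laws).** *Let $F$ be injective, and replace $\gamma(\eta-H(x))$ by an observation density $g(\eta\mid x)$. Suppose that for $\eta$ in an open set $\mathcal Y$, it is positive and smooth in $\eta$, and that $g$ and each $\eta$-derivative are bounded on $\mathcal Y\times\mathbb R^n$. Suppose also that for some $\eta\in\mathcal Y$ and some $i$, the function $q=\partial_{\eta_i}\log g(\eta\mid\cdot)$ is not a polynomial of degree at most two. Then $m_k\ge k$.*

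*Proof.* Restrict the observations to $\mathcal Y$. Lemma 2.3 and the injective case of Lemma 2.5 are unchanged. The function $Z_k(\cdot\,;y)$ and its $y$-derivatives are Gaussian convolutions of finite signed measures, so they lie in $\mathcal O$. Lemma 3.3 therefore holds with "degree at most two" in place of "affine".

If $d_{k+1}\le\bar d_k$, then $qZ_k\in\mathcal Z_k(y)$ wherever this space has maximal dimension. Locally $c(y)\cdot\nabla_y\log Z_k=q-c_0(y)$ with smooth coefficients. Following an integral curve of $c$ shows that $q$ has degree at most two, a contradiction. ∎

## 5. Rank preserving transitions

It remains to examine the prediction arrow when $H(x)=Cx+h_0$. We may use this formula everywhere, since $X_k$ has a density for $k\ge1$.

By (3), $W_k$ is now positive, belongs to $\mathcal O$, and satisfies (5). Lemma 3.3 also holds for $W_k$, because its log-ratios differ from those of $Z_{k-1}$ by affine functions. Write
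$$\mu_y=F_*\big(W_k(u;y)\,du\big),\qquad\tau_w(z)=z+w.$$

**Lemma 5.1 (A stalled rank produces translations).** *Let $(F,H)$ be non-resonant, and suppose $d_{k+1}=d_k$ for some $k\ge1$. For every $v$ in the range of $C^\top$, there is a smooth vector field $c$ on a nonempty open set $O\subset\mathbb R^{pk}$ whose local flow $\Phi_t$ satisfies*
$$\mu_{\Phi_ty}=\kappa(t,y)\,(\tau_{tv})_*\big(e^{tv\cdot z}\mu_y(dz)\big),\tag{6}$$
*where $\kappa$ is smooth and positive, and $\kappa(0,y)=1$.*

*Proof.* We have $d_{k+1}=\bar d_k$. By (4), $\mathcal T_k(y)=\mathcal Z_k(y)$ wherever the latter has maximal dimension. So on an open set $O$ there are smooth $c,c_0$ with $c\cdot\nabla_y\log Z_k=v\cdot x-c_0$.

Integrating shows that $Z_k(x;\Phi_ty)$ equals $e^{tv\cdot x}Z_k(x;y)$ times a smooth positive function of $(t,y)$. Now use $Z_k(\cdot\,;y)=\gamma*\mu_y$ and the identity
$$e^{w\cdot x}\gamma(x-z)=e^{w\cdot z+|w|^2/2}\,\gamma(x-z-w).$$
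For a suitable $\kappa$, the two positive measures in (6) have the same Gaussian convolution. Both are therefore finite, and they are equal. ∎

### 5.1 Injective transitions

**Theorem 5.2.** *Let $F$ be Borel and injective, and let $C$ be injective. If $d_{k+1}=d_k$ for some $k\ge1$, then $F$ is affine.*

*Proof.* Write $W=W_k$. Fix $v\in\mathbb R^n$, apply Lemma 5.1, and fix $y^0\in O$. The parameters $s,t$ below are small.

**Step 1: $F$ conjugates translations to affine maps.** The left side of (6) is carried by the Borel set $F(\mathbb R^n)$. Hence the injective Borel map
$$g_t(u)=F^{-1}(F(u)+tv)$$
is defined almost everywhere. Pulling (6) back by $F$ gives
$$W(u;\Phi_ty)\,du=\kappa(t,y)\,(g_t)_*\big(e^{tv\cdot F(u)}W(u;y)\,du\big).\tag{7}$$

For $\ell\in\mathbb R^p$, let $y^s$ be obtained from $y^0$ by adding $s\ell$ to the last observation. By (3), $W(u;y^s)/W(u;y^0)$ is proportional to $e^{s\ell\cdot Cu}$. Take the Radon–Nikodym derivative of (7) at $y^s$ with respect to (7) at $y^0$. Since $g_t$ is injective,
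$$\log W(u;\Phi_ty^s)-\log W(u;\Phi_ty^0)=s\,\ell\cdot Cg_t^{-1}(u)+a(s,t)\tag{8}$$
for almost every $u$, where $a$ is smooth.

For fixed $t$, the left sides of (8) span a space of dimension at most two. Lemma 3.3, applied to the curve $s\mapsto\Phi_ty^s$, shows that they are affine. As $\ell$ is arbitrary and $C$ is injective, $g_t^{-1}$ is affine.

With $s\ne0$ fixed, (8) shows that its coefficients are smooth in $t$. At $t=0$ it is the identity, so it is invertible for small $t$. By (7), preimages of null sets under $g_t$ are null. Thus $g_t$ agrees almost everywhere with the inverse affine map, and we use this version from now on.

**Step 2: $F$ is quadratic.** Changing variables in (7) gives, with $b$ smooth,
$$t\,v\cdot F(u)=\log W(g_tu;\Phi_ty^0)-\log W(u;y^0)+b(t)\tag{9}$$
for almost every $u$. So $v\cdot F$ has a continuous version, for which (9) holds everywhere.

Differentiating at $t=0$ shows that this version is a quotient. For fixed $t\neq0$, (9) expresses $e^{tv\cdot F}$ as a ratio of positive functions in $\mathcal O$. Lemma 3.2 therefore applies. Since $v$ is arbitrary, $F$ agrees almost everywhere with
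$$\bar F(u)=\bar F(0)+\Lambda u+Q(u,u),$$
where $Q$ is symmetric and bilinear.

**Step 3: the structure of $Q$.** The identity $\bar F(g_tu)=\bar F(u)+tv$ holds almost everywhere, hence everywhere. Differentiating gives
$$D\bar F(g_tu)\,\partial_tg_t(u)=v.\tag{10}$$
Take $t=0$ and let $v$ vary. Then $D\bar F(u)$ is invertible for every $u$, and its inverse is affine in $u$.

Write $D\bar F(u)=\Lambda(I+N(u))$, where $N(u)u'=2\Lambda^{-1}Q(u,u')$. The quadratic term in the power series of $(I+N(u))^{-1}$ must vanish, so $N(u)^2=0$.

By polarization, $N(u_1)N(u_2)u_3$ is antisymmetric in $(u_1,u_2)$. It is also symmetric in $(u_2,u_3)$. A cyclic permutation of the three arguments therefore changes its sign. Applying that permutation three times gives
$$N(u_1)N(u_2)u_3=0.$$

**Step 4: $Q=0$.** Fix $u_0$, and choose
$$v=2Q(u_0,u_0),\qquad w=\Lambda^{-1}v=N(u_0)u_0.$$
By Step 3, $D\bar F(u)w=v$ for all $u$. For this $v$, equation (10) gives $g_tu=u+tw$.

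By the score bound (5) for $W$, the right side of (9) is then $O(1+|u|)$. Hence $v\cdot Q(u,u)=0$ for every $u$. At $u=u_0$ this reads $2|Q(u_0,u_0)|^2=0$. Since $u_0$ was arbitrary, $Q=0$. ∎

### 5.2 Smooth transitions

Call $F$ **regular** if it is $C^2$ and proper, and $\det DF\ne0$ almost everywhere. The next result allows $F$ to fold and allows $C$ to have any rank.

**Theorem 5.3.** *Let $F$ be regular and let $(F,H)$ be non-resonant. If $d_{k+1}=d_k$ for some $k\ge1$, then the matrix function*
$$u\mapsto C\,DF(u)^{-1}C^\top$$
*is affine. If $C$ is also injective, then $F$ is affine.*

*Proof.* By properness and Sard's theorem, the set $\Omega$ of regular values is open and has full measure. The same is true of $U=F^{-1}(\Omega)$, since $\det DF\ne0$ almost everywhere. Over a small ball in $\Omega$, the map $F$ has finitely many $C^2$ inverse branches. With $J=|\det DF|$ and $W=W_k$, the density of $\mu_y$ on $\Omega$ is
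$$\sum_{F(u)=z}W(u;y)/J(u).$$

Fix $v$ in the range of $C^\top$, and put $a=DF^{-1}v$ on $U$. Define first-order operators in $u$ and in $y$ by
$$\mathsf A=a\cdot\nabla_u-a\cdot\nabla\log J-v\cdot F,\qquad \mathsf X=c\cdot\nabla_y-\partial_t\kappa(0,y).$$
Evaluate the densities in (6) at $z+tv$ and differentiate at $t=0$. With $E=(\mathsf A+\mathsf X)W$, this gives
$$\sum_{F(u)=z}E(u;y)/J(u)=0\qquad(z\in\Omega,\ y\in O).\tag{11}$$

We claim that $E=0$. Write $y=(y',\eta)$ and fix $y'$. Then $e^{-\eta\cdot H}E$ lies in a finite-dimensional space $\mathcal V$ of continuous functions on $U$ that does not depend on $\eta$. Indeed, with $W^0=W(\cdot\,;y',0)$, we may take the span of $\mathcal W_k(y',0)$, $\mathsf AW^0$ and the functions $(Ca)_iW^0$.

Choose a positive Borel function $\chi$ on $\Omega$ such that $(\chi\circ F)e^{\eta\cdot H}\varphi$ is integrable for all $\eta$ and all $\varphi\in\mathcal V$. This is possible by exhausting $\Omega$ with compact sets, whose preimages are compact. By (11),
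$$F_*\big((\chi\circ F)E\,du\big)=0.$$
Lemma A.1, applied to $(\chi\circ F)\mathcal V$, gives $E=0$ for a dense set of $\eta$ with $(y',\eta)\in O$. Continuity proves the claim.

Now let $h=\ell\cdot H$ and $\mathsf Y=\ell\cdot\nabla_\eta+\ell\cdot\eta$, so that $hW=\mathsf YW$. Operators in $u$ commute with operators in $y$, and $\mathsf AW=-\mathsf XW$. Hence
$$(\ell\cdot Ca)\,W=\mathsf A(hW)-h\,\mathsf AW=(\mathsf X\mathsf Y-\mathsf Y\mathsf X)W.$$
The commutator has the form $\tilde c(y)\cdot\nabla_y+\tilde c_0(y)$. Along an integral curve of $\tilde c$, we therefore have $\partial_t\log W=\ell\cdot Ca-\tilde c_0$ on the dense set $U$. Lemma 3.3 shows that $\ell\cdot Ca$ is affine. This proves the first assertion.

If $C$ is injective, then $DF^{-1}$ agrees on $U$ with an affine matrix function. By continuity, $DF$ is invertible everywhere. A proper local diffeomorphism of $\mathbb R^n$ is a covering map, hence a bijection. Theorem 5.2 now applies. ∎

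### 5.3 The dichotomy

The results on the two arrows combine to give the main theorem.

**Theorem 5.4.** *Let $H$ be injective. Suppose either that $F$ is injective, or that $F$ is regular and $(F,H)$ is non-resonant. For every law of $X_0$, exactly one of the following holds.*

1. *Both $F$ and $H$ are affine. Then $m_k\le2n$ for all $k$, and an affine recursion computes a sufficient summary of dimension $2n$.*
2. *At least one of $F$ and $H$ is not affine. Then $m_k\ge d_k\ge k$ for all $k$.*

*Proof.* The first alternative is known [SM92], and we recall the argument. Given $F(X_0)=z$, the Kalman filter gives a posterior $\mathcal N(s_k+M_kz,\Sigma_k)$. The likelihood of $z$ is proportional to $\exp(r_k\cdot z-\frac12z\cdot J_kz)$. The matrices $M_k,\Sigma_k,J_k$ do not depend on the observations, and $(s_k,r_k)$ is affine in $(s_{k-1},r_{k-1},y_k)$. Integrating over $z$ shows that $(s_k,r_k)$ determines $\pi_k$.

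If $H$ is not affine, apply Theorem 4.1. Otherwise $H=Cx+h_0$ on a set of full measure. Such a set meets each of its translates, so injectivity of $H$ forces $\ker C=0$. By (4), $d_1=n$. If $F$ is not affine, Lemma 2.5 and Theorems 5.2 and 5.3 give $d_{k+1}>d_k$ for all $k\ge1$. Hence $d_k\ge n+k-1$. ∎

The lower bound does not depend on asking for the whole hidden posterior.

**Corollary 5.5 (Prediction and denoising).** *In the second alternative, a continuous summary of $y_{1:k}$ that determines the conditional law of $Y_{k+1}$ has dimension at least $k$. Summaries of smaller dimension have a positive error floor, as in Lemma 2.3. The same dimension bound holds for any continuous summary that, together with $y_{k+1}$, determines $\mathbb E[H(X_{k+1})\mid y_{1:k+1}]$.*

*Proof.* Since $\bar d_k\ge k$, the predictive density $f_y$ depends injectively on $y$ in some $k$-dimensional ball. The conditional density of $Y_{k+1}$ is $p_y=\gamma*H_*(f_y\,dx)$. The map $f_y\mapsto p_y$ is continuous and injective, so the proof of Lemma 2.3 applies.

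Finally, Tweedie's formula reads
$$\mathbb E[H(X_{k+1})\mid y,\eta]=\eta+\nabla\log p_y(\eta).$$
As a function of $\eta$, this determines $p_y$. ∎

## 6. Worked illustrations

### 6.1 Models with no compression

Each model below has scalar observations and satisfies $m_k=k$ for every prior.

1. **Recurrent unit.** Take $F(x)=\tanh(ax+b)$ with $a\ne0$, and $H(x)=x$. Both maps are injective, so Theorem 5.4 applies.

2. **Logistic map.** Take $F(x)=ax(1-x)$ with $a\neq0$, and $H(x)=x$. The other point in the fibre of $x$ is $1-x$, so each $N_\delta$ has at most one point. The map $F$ is regular, and Theorem 5.4 applies.

3. **Growth model.** The autonomous form of the benchmark in [GSS93] has $F(x)=x/2+25x/(1+x^2)$ and $H(x)=x^2/20$. Distinct points of a fibre satisfy
$$x^2+x'^2+(xx'-25)^2=574.$$
This curve is bounded, so it contains no branch of $x'^2-x^2=20\delta$. By analyticity each $N_\delta$ is countable. Theorem 4.1 applies.

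4. **Pendulum.** Take $F(x)=(x_1+\epsilon x_2,\ x_2-\epsilon\sin x_1)$ with $0<\epsilon<1$, and $H(x)=x_1$. Here $F$ is a diffeomorphism and
$$C\,DF^{-1}C^\top=(1+\epsilon^2\cos x_1)^{-1}.$$
This is not affine, so by Theorem 5.3 the rank grows at every step.

5. **Stochastic volatility.** Take $F(x)=ax+b$ with $a\ne0$, and $Y_k\mid X_k\sim\mathcal N(0,e^{X_k})$. Proposition 4.2 applies with $\mathcal Y=(1,2)$ and $q(x)=-\eta e^{-x}$.

### 6.2 An exact gated filter

Some hypothesis on $F$ is needed. If $F$ has finite range, the predictive law is a finite Gaussian mixture with fixed components, whatever $H$ is. The next example shows that injectivity of $H$ matters as well, even when the observed and unobserved coordinates are coupled.

Let $R(s)$ be the rotation of $\mathbb R^3$ through the angle $s$ about the third axis. Fix $M\in SO(3)$ and put $a=\sqrt{3/2}$. On $\mathbb R\times\mathbb R^3$ define
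$$F(x,w)=\big(ax,\ R(2ax)MR(-x)w\big),\qquad H(x,w)=x.$$
This $F$ is a non-affine analytic diffeomorphism.

Put $f_{-1}=(1+|w|^2)\gamma/4$ and $G_{-1}=-\gamma/4$. Define radial functions by $f_k=\gamma*f_{k-1}$ and $G_k=\gamma*G_{k-1}$. For a unit vector $b$, choose the prior so that $F(X_0)$ has the positive density
$$\gamma(z)\big[f_{-1}(w)+R(2z)b\cdot\nabla G_{-1}(w)\big].$$

**Proposition 6.1.** *Let $D=\operatorname{diag}(e^{-1},e^{-1},1)$. The predictive density after $k$ observations is*
$$\mathcal N(x;\theta_k,2)\,\big[f_k(w)+R(x)b_k\cdot\nabla G_k(w)\big],$$
*where $\theta_0=0$, $b_0=Db$, and*
$$\theta_k=\tfrac a3(\theta_{k-1}+2y_k),\qquad b_k=R(\theta_k)DM\,b_{k-1}.$$
*In particular $m_k\le4$.*

*Proof.* Assume the formula at $k-1$. After conditioning on $y_k$, the variable $z=ax$ has law $\mathcal N(\theta_k,1)$. Applying $F$ changes the bracket to
$$f_{k-1}+R(2z)Mb_{k-1}\cdot\nabla G_{k-1}.$$
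The noise in $w$ replaces $f_{k-1},G_{k-1}$ by $f_k,G_k$. Given the next first coordinate $x'$, the variable $2z$ has law $\mathcal N(x'+\theta_k,2)$. Hence
$$\mathbb E\,R(2z)=R(x')R(\theta_k)D.$$
This proves the induction step, and the same computation gives the case $k=0$. Since $F$ is injective, the predictive density determines the posterior. ∎

This filter is a Kalman recursion that controls the transition matrix of a second linear recursion. Suppose $Mb_0$ is off the third axis. Then at $k=1$ some log-ratio of predictive densities is an affine function plus a nonconstant periodic function of $x$. By Theorem 3.4, this filter lies in no finite-dimensional exponential family.

**Remark 6.2 (Scope).** For non-injective $H$, Theorems 4.1 and 5.3 give necessary conditions, but we do not classify the possible transitions. The error floor in Lemma 2.3 is positive but not quantitative. Degenerate process noise is not covered.

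## Appendix A. Generic tilts survive a non-resonant transition

**Lemma A.1.** *Let $(F,H)$ be non-resonant. Let $\mathcal V\subset L^1(\mathbb R^n)$ be finite-dimensional, with $e^{\eta\cdot H}\mathcal V\subset L^1$ for all $\eta\in\mathbb R^p$. Then the map*
$$\varphi\mapsto F_*(e^{\eta\cdot H}\varphi\,dx)$$
*is injective on $\mathcal V$ for all $\eta$ in an open dense set.*

*Proof.* Let $\varphi_1,\dots,\varphi_r$ be a basis. On $G^r$ define
$$\Theta(x_1,\dots,x_r)=\Big(F(x_1),\dots,F(x_r),\ \sum_iH(x_i)\Big).$$

We first show that $\Theta$ is injective off a null set. Let $B_i$ be the set of $x\in G^r$ for which some $x'\in G^r$ satisfies $\Theta(x')=\Theta(x)$ and $x_i'\ne x_i$. It is the projection of a Borel set with countable sections, so it is Borel [Kec95, Theorem 18.10]. If $x\in B_i$, then $x_i\in N_\delta$ with
$$\delta=-\sum_{j\ne i}\big(H(x_j')-H(x_j)\big).$$
For fixed $(x_j)_{j\ne i}$ only countably many such $\delta$ are possible, because $F$ is countable-to-one on $G$. By Fubini's theorem, $B_i$ is null.

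The function $\Delta(x)=\det[\varphi_j(x_i)]$ is a nonzero element of $L^1(\mathbb R^{nr})$. Since $\Theta$ is injective on a Borel set of full measure, $\nu=\Theta_*(\Delta\,dx)$ is a nonzero finite signed measure. For Borel sets $A_1,\dots,A_r\subset\mathbb R^n$,
$$\det\Big[\int_{F^{-1}(A_i)}e^{\eta\cdot H}\varphi_j\,dx\Big]=\int\mathbf 1_{A_1\times\dots\times A_r}(z)\,e^{\eta\cdot s}\,\nu(dz,ds).$$

By uniqueness of Laplace transforms, this analytic function of $\eta$ is not identically zero for some choice of the $A_i$. It is then nonzero on an open dense set. On that set the $r$ pushforward measures are linearly independent. ∎

## References

[Bat65] J. A. Bather. Invariant conditional distributions. *Annals of Mathematical Statistics*, 36, 1965.

[BB23] A. N. Bishop and E. V. Bonilla. Recurrent neural networks and universal approximation of Bayesian filters. *AISTATS*, 2023. arXiv:2211.00335.

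[Ben81] V. E. Beneš. Exact finite-dimensional filters for certain diffusions with nonlinear drift. *Stochastics*, 5, 1981.

[BK59] E. W. Barankin and M. Katz. Sufficient statistics of minimal dimension. *Sankhyā*, 21, 1959.

[CG06] M. Chaleyat-Maurel and V. Genon-Catalot. Computable infinite-dimensional filters with applications to discretized diffusion processes. *Stochastic Processes and their Applications*, 116, 2006.

[Cra36] H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41, 1936.

[DHM89] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

[FG95] M. Ferrante and F. Giummolè. Finite dimensional filters for a discrete-time nonlinear system with generalized Gaussian white noise. *Stochastics and Stochastics Reports*, 53, 1995.

[FR90] M. Ferrante and W. J. Runggaldier. On necessary conditions for the existence of finite-dimensional filters in discrete time. *Systems & Control Letters*, 14, 1990.

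[GSS93] N. J. Gordon, D. J. Salmond, and A. F. M. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F*, 140, 1993.

[HMS83] M. Hazewinkel, S. I. Marcus, and H. J. Sussmann. Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems & Control Letters*, 3, 1983.

[JBKM24] S. Jelassi, D. Brandfonbrener, S. Kakade, and E. Malach. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.

[JY25] X. Jiao and S. S.-T. Yau. Weak form Mitter conjecture on nonmaximal rank estimation algebra: state dimension 4 and rank 3. *Journal of Systems Science and Complexity*, 2025.

[JZ09] W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37, 2009.

[Kec95] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

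[LP86] J. Lévine and G. Pignié. Exact finite-dimensional filters for a class of nonlinear discrete-time systems. *Stochastics*, 18, 1986.

[Oco81] D. Ocone. Finite dimensional estimation algebras in nonlinear filtering. In *Stochastic Systems: The Mathematics of Filtering and Identification and Applications*. Reidel, 1981.

[RS01] W. J. Runggaldier and F. Spizzichino. Sufficient conditions for finite dimensionality of filters in discrete time: a Laplace transform-based approach. *Bernoulli*, 7, 2001.

[Saw81] G. Sawitzki. Finite dimensional filter systems in discrete time. *Stochastics*, 5, 1981.

[SM92] R. B. Sowers and A. M. Makowski. Discrete-time filtering for linear systems with non-Gaussian initial conditions: asymptotic behavior of the difference between the MMSE and LMSE estimates. *IEEE Transactions on Automatic Control*, 37, 1992.

[SS23] S. Särkkä and L. Svensson. *Bayesian Filtering and Smoothing*. Second edition, Cambridge University Press, 2023.

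[YH05] S. S.-T. Yau and G.-Q. Hu. Classification of finite-dimensional estimation algebras of maximal rank with arbitrary state-space dimension and Mitter conjecture. *International Journal of Control*, 78, 2005.
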